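\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Ext}{Ext}

\title[Shared priors under continuous updating]{Rigidity of the Topological Criterion for Shared Priors under Continuous Updating}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
If any two agents in a group would agree after pooling their evidence, must all their beliefs descend from one prior? For Bayesian agents, Biesel, McSwiggen, Theodosopoulos and Titelbaum showed that this is guaranteed exactly when the first real cohomology of the agents' overlap complex vanishes, and they asked about other update rules. We study finitely supported credences and rules that treat worlds symmetrically, discard exactly the worlds excluded by the evidence, and ignore what is already known. We prove three results about continuous rules of this kind. No assignment of rules to agents makes pairwise agreement equivalent to a shared prior on a connected complex with nonzero first cohomology. If, for a given rule, the validity of this equivalence depends only on the homotopy type of the complex, then it is valid exactly when the first cohomology vanishes, and the rule is semiconjugate to Bayesian conditionalization. If a rule creates no ties, then the equivalence for three agents with a common possibility already forces it to be conditionalization up to a change of coordinates. Without continuity, many other topological criteria occur.
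\end{abstract}

\maketitle

\tableofcontents

\section{Introduction and motivation}

Could a group reconcile its beliefs more easily by learning in a different way? Suppose that whenever two of its members pool their evidence, they end up agreeing. One would like to conclude that the members differ only in what they have learned, so that all of their beliefs come from one \emph{ur-prior}. Biesel, McSwiggen, Theodosopoulos and Titelbaum \cite{BMTT} determined when this inference is safe for Bayesians. The pattern in which the agents' evidence overlaps is recorded by a simplicial complex $\X$, and the inference is valid for that pattern exactly when $H^1(\X,\R)=0$.

Their proof takes logarithms in Bayes' rule, and so appears to depend on the particular formula. They close by asking what happens under other update rules, possibly different ones for different agents, and they suggest that cohomological methods may apply there too. One might expect each rule to come with its own invariant: second cohomology for one, the fundamental group for another, and perhaps no obstruction at all for a well-chosen third. We show that this expectation is correct for discontinuous rules and wrong for continuous ones.

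We work with finitely supported credences. An \emph{update rule} takes a credence $P$ and an event $E$ to a new credence $P*E$. We require that it discard exactly the worlds outside $E$, ignore information that the agent already has, and not depend on the names of the worlds (Definition \ref{def:rule}). We assume no formula, differentiability or monotonicity, and we do not assume that the order of the evidence is irrelevant. We say that a rule \emph{glues over} $\X$ if, for all collections of agents with overlap complex $\X$, pairwise compatibility is equivalent to having an ur-prior. Here is our main result, which appears in full as Theorem \ref{thm:main}.

\begin{theorem}\label{thm:intro}
For a continuous update rule, the following are equivalent:
\begin{itemize}
\item Whether the rule glues over $\X$ depends only on the homotopy type of $\X$.
\item The rule glues whenever some world is possible for all of the agents.
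\item The rule glues over $\X$ if and only if $H^1(\X,\R)=0$.
\end{itemize}
In this case there is a continuous, support-preserving surjection $h$ from credences to credences that turns the rule into Bayesian conditionalization:
\[h(P*E)=h(P)|_E.\]
\end{theorem}

This theorem and its companions have three consequences.

First, the criterion of \cite{BMTT} is the only homotopy-invariant criterion that a continuous rule can have. Continuity is essential here. For every connected countable CW complex $Y$, some update rule glues over $\X$ exactly when all maps from $\X$ to $Y$ are null-homotopic (Example \ref{ex:wild}).

Second, no continuous rule does better than conditionalization, whether or not its criterion is homotopy invariant. Suppose that each agent has her own continuous rule, and that these rules glue over even one connected complex $\X$ with at least three vertices. Then the rules are all the same, and $H^1(\X,\R)=0$ (Theorem \ref{thm:optimal}).

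Finally, we obtain a characterization of conditionalization in terms of agreement. Suppose that a continuous rule never makes two unequally likely worlds equally likely by ruling out the others. If it glues for three agents with a common possibility, then it is conditionalization up to a homeomorphic change of coordinates (Theorem \ref{thm:conjugate}). Two agents are not enough, even when the order of the evidence is irrelevant (Example \ref{ex:gap}).

The proof of Theorem \ref{thm:intro} has two main stages. Gluing for three agents produces a locally compact group of ``odds,'' and a degree argument identifies this group with $\R$. For larger groups of agents, the first remaining obstruction lies in a compact abelian group, which we show to be trivial because spaces of credences are contractible.

After a discussion of earlier work, Section \ref{sec:definitions} gives the definitions and examples. Section \ref{sec:tools} states the topological results that we use, Section \ref{sec:proofs} contains the proofs, and Section \ref{sec:future} describes what remains open.

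\subsection{Background and related literature}

Pairwise compatibility comes from Titelbaum's generalized conditionalization \cite{Titelbaum}. Biesel \cite{Biesel} read it as a sheaf condition and proved that it yields a Bayesian ur-prior when the agents share an event of positive probability. The criterion of \cite{BMTT} extends Biesel's theorem. Theorem \ref{thm:intro} says that for an arbitrary continuous rule, the analogue of Biesel's existence theorem implies the analogue of the full criterion.

There is a long tradition of deriving Bayesian formulas from consistency requirements. Cox's argument \cite{Cox} rests on an associativity equation of the kind treated by Acz\'el \cite{Aczel}; see Halpern \cite{Halpern} on the hypotheses that it needs. Dietrich, List and Bradley \cite{DLB} derive Bayes' rule from responsiveness and conservativeness. The closest predecessor of our characterization is due to Cripps \cite{Cripps}. He considers updating on statistical experiments, and shows under further axioms that a rule which is insensitive to how a signal is divided into parts is a reparametrization of Bayes' rule. Our agents learn only events, so no likelihoods are available, and the analogue of divisibility is not sufficient. We also do not assume that the posteriors on $\{a,b\}$ and $\{b,c\}$ determine the posterior on $\{a,c\}$, so there is initially no functional equation to solve. When the rule is conditionalization itself, the maps $h$ in Theorem \ref{thm:intro} are among the coherent distortions classified by Chambers, Masatlioglu and Raymond \cite{CMR}.

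Several of our techniques are adapted from elsewhere. Obtaining a group by filling triangles and tetrahedra goes back to Kan \cite{Kan}. Approximating one-parameter subgroups by products of short paths is the idea behind Yamabe's theorem on arcwise connected subgroups \cite{Yamabe,Goto}. The last stage uses the condensed abelian groups of Clausen and Scholze \cite{Scholze}; see \cite{BR} for a related use of Kan complexes in that setting.

\section{Definitions and examples}\label{sec:definitions}

Fix an infinite set $\Omega$ of worlds. A \emph{credence} is a finitely supported probability measure on $\Omega$. For a finite nonempty $A\subseteq\Omega$, let $\Delta(A)$ be the simplex of credences supported within $A$, and let $\Delta^\circ(A)$ consist of those with support exactly $A$. We write $P|_E$ for Bayesian conditionalization.

\begin{definition}[Update rule]\label{def:rule}
An \emph{update rule} assigns a credence $P*E$ to each credence $P$ and each $E\subseteq\Omega$ with $P(E)>0$, subject to the following conditions.
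\begin{enumerate}
\item The support of $P*E$ is $E\cap\supp P$.
\item $P*E$ depends on $E$ only through $E\cap\supp P$, and $P*E=P$ if $P(E)=1$.
\item $\tau(P*E)=(\tau P)*(\tau E)$ for every permutation $\tau$ of $\Omega$.
\end{enumerate}
The rule is \emph{continuous} if $P\mapsto P*E$ is continuous on $\{P\in\Delta(A):P(E)>0\}$ for all $A$ and $E$. It is \emph{commutative} if $(P*E)*F=P*(E\cap F)$ whenever $P(E\cap F)>0$.
\end{definition}

By (1) and (2), it suffices to check commutativity for $F\subseteq E\subseteq\supp P$. By (3), any finite set can serve as a set of worlds, and we often use $[n]=\{0,\dots,n\}$. For distinct worlds $a,b$ with $P(\{a,b\})>0$, put
\[P[a,b]=(P*\{a,b\})(b),\qquad\text{so that}\qquad P[b,a]=1-P[a,b].\]
The rule \emph{creates no ties} if $P[a,b]=1/2$ implies $P(a)=P(b)$. This holds, for instance, if updating preserves the ranking of the surviving worlds.

\begin{definition}[Gluing]
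Let $I$ be a finite set of agents, where agent $i$ has a credence $P_i$ and an update rule $*_i$. Put $A_i=\supp P_i$ and $A_{ij}=A_i\cap A_j$. The \emph{overlap complex} consists of the nonempty $J\subseteq I$ with $\bigcap_{j\in J}A_j\neq\emptyset$. The agents are \emph{pairwise compatible} if $P_i*_iA_{ij}=P_j*_jA_{ij}$ whenever $A_{ij}\neq\emptyset$. An \emph{ur-prior} is a credence $P\in\Delta^\circ(\bigcup_iA_i)$ with $P*_iA_i=P_i$ for all $i$.

The rules $(*_i)$ \emph{glue over} a simplicial complex $\X$ with vertex set $I$ if, for all credences $(P_i)$ with overlap complex $\X$, pairwise compatibility is equivalent to the existence of an ur-prior. A single rule glues over $\X$ if this holds when all agents use it.
\end{definition}

The overlap complex is a full simplex exactly when the agents have a common possible world. We call the full simplex on three vertices \emph{the triangle}. We use the result of \cite{BMTT} only in the present setting, where the sets $A_i$ are finite and are the supports of the credences.

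\begin{theorem}[{\cite[Theorem 4.2]{BMTT}}]\label{thm:BMTT}
Conditionalization glues over $\X$ if and only if $H^1(\X,\R)=0$.
\end{theorem}

\begin{definition}[Bayesian shadow]
A \emph{Bayesian shadow} of an update rule is a map $h$ from credences to credences that preserves supports, commutes with permutations of $\Omega$, is continuous on each $\Delta(A)$, and satisfies $h(P*E)=h(P)|_E$ whenever $P(E)>0$. The rule is \emph{conjugate to conditionalization} if it has an injective Bayesian shadow.
\end{definition}

A shadow is automatically surjective, by Lemma \ref{lem:coincidence} below. An injective shadow is therefore a homeomorphism of each $\Delta(A)$.

\begin{example}
Let $\psi:(0,1]\to\R$ be continuous and strictly increasing, with $\psi(0+)=-\infty$. Let $h(P)(a)$ be proportional to $\exp\psi(P(a))$ on $\supp P$. Then $h$ is continuous and preserves supports, so it is surjective. It is injective because, if $\psi(P(a))-\psi(Q(a))$ is constant on the common support, the constant must be zero. The rule $P*E=h^{-1}(h(P)|_E)$ is thus conjugate to conditionalization. It adds the same constant to $\psi(P(a))$ for all surviving worlds $a$, as do the minimum-divergence rules of \cite{Csiszar}.

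The choice $\psi=\log$ gives conditionalization. For $\psi(p)=-1/p$, ruling out the last world of $(1/2,1/3,1/6)$ gives the first world probability $(\sqrt5-1)/2$ instead of $3/5$.
\end{example}

The next rule is continuous and commutative and creates no ties, but it is not conjugate to conditionalization.

\begin{example}[The largest-gap rule]\label{ex:gap}
List $\supp P$ as $a_0,\dots,a_n$ in order of nonincreasing probability. For $j<k$, define the \emph{gap} between $a_j$ and $a_k$ to be
\[\max_{j\le l<k}\log\frac{P(a_l)}{P(a_{l+1})}.\]
A credence is determined by its ranking and its gaps. Let $P*E$ be the credence on $E\cap\supp P$ that inherits the ranking and gaps of $P$. This rule is commutative and creates no ties. To check continuity, fix the order of the worlds and let $a_j$ be the first one in $E$. For a later $a_k\in E$, the posterior ratio of $a_k$ to $a_j$ is continuous where $P(a_k)>0$. It is also at most $(P(a_k)/P(a_j))^{1/n}$, so it tends to zero with $P(a_k)$.

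The rule does not glue over the triangle. Give three agents the probabilities $(4/7,2/7,1/7)$ on $(o,a,b)$, $(o,b,c)$ and $(o,c,a)$ respectively. Any two of them agree on odds of $2:1$ in favor of $o$ after pooling their evidence. An ur-prior would need $P(a)>P(b)>P(c)>P(a)$.

It does glue for two overlapping agents. By adding one world at a time, we may assume that their supports are $B\cup\{a\}$ and $B\cup\{c\}$. If some $b\in B$ is ranked weakly between $a$ and $c$, splice the two rankings and their gaps at $b$. Otherwise $a$ and $c$ have the same upper and lower neighbors in $B$. Let their gaps to these neighbors be $(u,v)$ and $(u',v')$, so that $\max(u,v)=\max(u',v')$. We may assume that $u\le u'$ and $v\ge v'$. Place $a$ weakly above $c$, with gap $u'$ if $u<u'$, gap $v$ if $v>v'$, and gap $0$ if neither holds. When both hold we have $u'=v$, so this is unambiguous, and it gives an ur-prior. If one neighbor is missing, ignore the corresponding coordinate.
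\end{example}

Our last example shows what can happen without continuity.

\begin{example}[Other topological criteria]\label{ex:wild}
Let $Y$ be a connected countable CW complex with a base point. By induction on $|A|$, we define the posteriors of each $P\in\Delta^\circ(A)$, together with a continuous map $c_P:\Delta(A)\to Y$ extending each $c_{P*E}$. For singletons, $c_P$ is the base point.

For $|A|\ge2$, let $W(A)$ be the set of pairs consisting of a family $P_E\in\Delta^\circ(E)$, indexed by $\emptyset\ne E\subsetneq A$ and consistent under updating, and a continuous map $\Delta(A)\to Y$ extending all the $c_{P_E}$. This set has at most continuum many elements. One of them, given by the uniform credences and the constant map, is fixed by all permutations of $A$. Assign that element to every $P$ having two equal entries. The other credences form continuum many free orbits, so they can be mapped equivariantly \emph{onto} $W(A)$. Doing this for one set of each size, and transporting by bijections, defines a commutative update rule.

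A pairwise compatible collection now determines a map $c:\bigcup_i\Delta(A_i)\to Y$. Its domain is homotopy equivalent to the overlap complex, by the nerve theorem \cite{Hatcher}. Using the surjections onto $W(A)$ one face at a time, we see that every homotopy class of maps occurs, and that an ur-prior exists exactly when $c$ extends to $\Delta(\bigcup_iA_i)$. Hence the rule glues over $\X$ if and only if every map $\X\to Y$ is null-homotopic. If $Y$ is a point, the rule glues over every complex. If $Y=\mathbb{CP}^\infty$, the criterion is $H^2(\X,\Z)=0$.
\end{example}

\section{Introduction to the topological tools}\label{sec:tools}

We begin with a standard consequence of Brouwer's theorem.

\begin{lemma}\label{lem:coincidence}
Let $\alpha,\beta:\Delta(A)\to\Delta(A)$ be continuous, with $\supp\beta(x)\subseteq\supp x$ for all $x$. Then $\alpha(x)=\beta(x)$ for some $x$. In particular, $\beta$ is surjective.
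\end{lemma}

\begin{proof}
Put $v=\alpha-\beta$, with positive part $v^+$. At a fixed point of $x\mapsto(x+v^+)/(1+\sum_av_a^+)$ we have $v^+=(\sum_av_a^+)x$. If $v^+\ne0$ there, then $v$ is positive on $\supp x$ and nonnegative elsewhere, although its entries sum to zero. So $v^+=0$, and hence $v=0$. For surjectivity, take $\alpha$ constant.
\end{proof}

We use the following known results without proof.

\smallskip\noindent\textbf{(T1) Degree.} The degree of a proper continuous map $f:\R^n\to\R^n$ is invariant under proper homotopy. If it is $\pm1$, then $f$ is surjective, and $H_1(f^{-1}(O),\Z)\to H_1(O,\Z)$ is surjective for every open $O\subseteq\R^n$. The last assertion follows from Poincar\'e duality \cite[Theorem 3.35]{Hatcher}, since $f_*(f^*u\cap[f^{-1}(O)])=\pm u\cap[O]$ for $u\in H^{n-1}_c(O,\Z)$.

\smallskip\noindent\textbf{(T2) The Gleason--Yamabe theorem} \cite[\S4.6]{MZ}. In a connected locally compact Hausdorff group $G$, every neighborhood of the identity contains a compact normal subgroup $N$ such that $G/N$ is a Lie group.

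\smallskip\noindent\textbf{(T3) Kan semi-simplicial sets.} A \emph{semi-simplicial set} $Y$ consists of sets $Y_n$ and face maps $d_j:Y_n\to Y_{n-1}$ satisfying the usual identities. It is \emph{Kan} if every map to $Y$ from a horn, meaning the boundary of a simplex with one facet removed, extends to the simplex. Suppose that $Y$ is Kan and that $L\subseteq K$ are semi-simplicial sets. Then every continuous map of geometric realizations $|K|\to|Y|$ that is semi-simplicial on $L$ is homotopic, relative to $|L|$, to a semi-simplicial map \cite[Theorem 5.3]{RS}. No subdivision of $K$ is needed.

\smallskip\noindent\textbf{(T4) Projective spaces} \cite{Gleason}. We call an extremally disconnected compact Hausdorff space \emph{projective}. A point is projective, and every compact Hausdorff space is a continuous image of a projective one. Continuous maps from a projective space lift along continuous surjections of compact Hausdorff spaces, and hence along proper surjections of locally compact Hausdorff spaces.

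\smallskip\noindent\textbf{(T5) Condensed abelian groups} \cite[Lectures I--III]{Scholze}. These are the contravariant functors from projective spaces to abelian groups that take finite disjoint unions to products. (We bound cardinalities by a fixed uncountable strong limit cardinal.) They form an abelian category, in which sheafification and filtered colimits are exact. Locally compact abelian groups $\Gamma$ embed fully faithfully by $S\mapsto C(S,\Gamma)$, and the sequence $0\to\Z\to\R\to\R/\Z\to0$ remains exact.

For a space $V$, let $\Z[V]$ be the sheafification of the functor sending $S$ to the free abelian group on $C(S,V)$. If $V$ is compact Hausdorff, then $\Ext^q(\Z[V],\Z)$ is the sheaf cohomology group $H^q(V,\Z)$ \cite[Theorem 3.2]{Scholze}, a result that goes back to Dyckhoff. Writing $\R^d$ as an increasing union of closed balls and taking the derived inverse limit gives
\begin{equation}\label{eq:ext}
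\Hom(\Z[\R^d],\Z)=\Z,\qquad \Ext^q(\Z[\R^d],\Z)=0\quad(q>0).
\end{equation}

The results (T3)--(T5) are needed only for Proposition \ref{prop:fill}.

\section{Update rules and ur-priors}\label{sec:proofs}

\subsection{Holes obstruct every continuous rule}

As in the Bayesian counterexample of \cite{BMTT}, we use one world for each face of the complex. In place of the exponential of a cocycle, we use a translation-invariant credence supplied by Lemma \ref{lem:coincidence}.

\begin{proposition}\label{prop:holes}
If $H^1(\X,\R)\neq0$, then no continuous commutative update rule glues over $\X$.
\end{proposition}

\begin{proof}
Fix $m\ge1$ and $0<\eta<1$. For $x\in\Delta(\{1,\dots,m\})$, put $P_x=(1-\eta)\delta_0+\eta x$. Let $\beta(x)=P_x*\{1,\dots,m\}$, and let $\alpha(x)$ be the translate by $1$ of $P_x*\{0,\dots,m-1\}$. By Lemma \ref{lem:coincidence}, $\alpha(x)=\beta(x)$ for some $x$. Comparing supports shows that $1\in\supp x$, and that $k\in\supp x$ implies $k+1\in\supp x$ when $k<m$. Thus $P^\eta:=P_x$ has full support. By commutativity and induction on $|d|$,
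\begin{equation}\label{eq:translate}
P^\eta*(B+d)\text{ is the translate of }P^\eta*B\text{ whenever }B,\,B+d\subseteq[m].
\end{equation}
Since $P^\eta\to\delta_0$ as $\eta\to0$, continuity gives
\begin{equation}\label{eq:steep}
P^\eta[a,b]=P^\eta[0,b-a]\longrightarrow0\qquad(0\le a<b\le m).
\end{equation}

Next choose a rational $1$-cocycle $f$ on $\X$ that is not a coboundary, with the conventions $f(j,i)=-f(i,j)$ and $f(i,i)=0$. It has nonzero sum around some simple cycle $i_1,\dots,i_r$, whose indices we read modulo $r$. Adding a coboundary makes its values along this cycle equal. After rescaling, we may therefore assume that $f$ is integer-valued and that $f(i_k,i_{k+1})\ge1$ for all $k$.

Take the faces of $\X$ as worlds, and put $A_i=\{\sigma\in\X:i\in\sigma\}$. These sets have overlap complex $\X$. Choose a bijection $\nu:\X\to\{0,\dots,N-1\}$. Choose also a vertex $v(\sigma)$ of each face, with $v(\sigma_k)=i_{k+1}$ for the edges $\sigma_k=\{i_k,i_{k+1}\}$. Define
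\[\theta_i(\sigma)=c+Nf(i,v(\sigma))+\nu(\sigma)\qquad(\sigma\in A_i),\]
where the integers $c$ and $m$ are chosen so that all values lie in $[m]$. Each $\theta_i$ is injective. Let $P_i^\eta$ be $P^\eta*\theta_i(A_i)$, transported to $A_i$. On $A_{ij}$, the cocycle identity shows that $\theta_i-\theta_j$ is the constant $Nf(i,j)$. So the $P_i^\eta$ are pairwise compatible, by \eqref{eq:translate}.

Suppose that they have an ur-prior for every $\eta$, and let $Q^\eta$ be its update on $\{\sigma_1,\dots,\sigma_r\}$. We have $\theta_{i_k}(\sigma_{k-1})<c+N\le\theta_{i_k}(\sigma_k)$, so \eqref{eq:steep} gives $Q^\eta[\sigma_{k-1},\sigma_k]\to0$ for every $k$. Let $Q$ be a subsequential limit of $Q^\eta$ as $\eta\to0$, and choose $k$ with $Q(\sigma_k)>0$. Then $Q[\sigma_{k-1},\sigma_k]>0$, which contradicts continuity.
\end{proof}

\begin{theorem}\label{thm:optimal}
Let $\X$ be a finite connected simplicial complex with at least three vertices. If continuous update rules $(*_i)$ glue over $\X$, then they all coincide, the common rule is commutative, and $H^1(\X,\R)=0$.
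\end{theorem}

\begin{proof}
Fix an edge $\{i,j\}$ and a third vertex $k$. Let $\emptyset\ne F\subseteq E\subseteq A=\supp P$. Introduce a new world $w_\sigma\notin A$ for each face $\sigma$, and put $D_l=\{w_\sigma:l\in\sigma\}$. The sets
\[A_i=E\cup D_i,\qquad A_j=F\cup D_j,\qquad A_k=(A\setminus E)\cup D_k,\]
together with $A_l=D_l$ for the other vertices, have overlap complex $\X$. Let $P^\eta$ be the mixture of $P$, with weight $1-\eta$, and the uniform credence on the new worlds. The credences $P^\eta*_lA_l$ have an ur-prior, so
\[(P^\eta*_iA_i)*_iA_{ij}=(P^\eta*_jA_j)*_jA_{ij}.\]
Letting $\eta\to0$ gives $(P*_iE)*_iF=P*_jF$. The case $E=A$ shows that $*_i=*_j$, and the general case then shows that this rule is commutative. Since $\X$ is connected, all the rules coincide. Proposition \ref{prop:holes} completes the proof.
\end{proof}

\subsection{Three agents produce a Bayesian shadow}

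In the next three lemmas, $*$ is a continuous rule that glues over the triangle. It is commutative by Theorem \ref{thm:optimal}. It also glues for two overlapping agents, since we may duplicate one of them.

\begin{lemma}\label{lem:spine}
The map
\[s_n:\Delta^\circ([n])\to(0,1)^n,\qquad s_n(P)=(P[0,1],P[1,2],\dots,P[n-1,n]),\]
is proper and has degree $\pm1$.
\end{lemma}

\begin{proof}
The corresponding map $s_n'$ for conditionalization is a homeomorphism. If $P$ lies on the boundary of $\Delta([n])$, then for some $k$ exactly one of $k-1$ and $k$ is in $\supp P$. As we approach $P$, the $k$th coordinates of $s_n$ and $s_n'$ tend to the same endpoint of $(0,1)$. The straight-line homotopy from $s_n$ to $s_n'$ is therefore proper.
\end{proof}

Put
\[T=\{(P[0,1],P[1,2],P[0,2]):P\in\Delta^\circ([2])\}\subseteq(0,1)^3.\]

\begin{lemma}\label{lem:group}
There are a locally compact Hausdorff group $G$ and a proper continuous surjection $\varphi:(0,1)\to G$ such that $\varphi(1-x)=\varphi(x)^{-1}$ and
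\[T=\{(x,y,z):\varphi(x)\varphi(y)=\varphi(z)\}.\]
\end{lemma}

\begin{proof}
Consider labelings of oriented pairs of worlds by numbers in $(0,1)$, where reversing a pair replaces $x$ by $1-x$. Call a labeled triple of worlds \emph{realized} if its labels are the numbers $P[a,b]$ for a credence $P$ on that triple. Gluing for two and three agents gives the following facts.
\begin{enumerate}
\item[(a)] Any labels on two edges of a triple extend to a realized labeling.
\item[(b)] Two realized triples with a common labeled edge extend to a labeled tetrahedron whose four faces are realized.
\item[(c)] If three faces of a labeled tetrahedron are realized, so is the fourth.
\end{enumerate}
For (c), note that the three faces have a common world.

Write $z\sim z'$ if $(x,y,z)$ and $(x,y,z')$ lie in $T$ for some $x,y$. We claim that $z$ can then be replaced by $z'$ on an edge of \emph{any} realized triple. Name that edge $(a,c)$ and that triple $adc$, and place the witness to $z\sim z'$ on a triple $abc$. By (b), we can label $bd$ so that $abd$ and $bcd$ are realized. After $z$ is replaced by $z'$, the faces $abc$, $abd$ and $bcd$ are still realized. Hence so is $adc$, by (c).

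It follows that $\sim$ is an equivalence relation. Let $\varphi:(0,1)\to G$ be the quotient map. By (a) and the claim, the displayed description of $T$ defines a product on $G$, in which all equations $gx=g'$ and $xg=g'$ are solvable. Given $x,y,w$, choose $P$ with $s_3(P)=(x,y,w)$. Both bracketings of $\varphi(x)\varphi(y)\varphi(w)$ equal $\varphi(P[0,3])$, so $G$ is a group. Since $\varphi(P[a,b])\varphi(P[b,c])=\varphi(P[a,c])$ holds for every ordering of a triple, exchanging $a$ and $b$ gives $\varphi(1-x)=\varphi(x)^{-1}$.

Give $G$ the quotient topology. By Lemma \ref{lem:spine} and symmetry, $T$ is closed in $(0,1)^3$ and projects properly onto any two coordinates. By (a) and the claim, $z\sim z'$ exactly when $(1/2,y,z)$ and $(1/2,y,z')$ lie in $T$ for some $y$. Hence $\{(z,z'):z\sim z',\ z\in K\}$ is compact for every compact $K\subseteq(0,1)$. It follows that the equivalence classes are compact and that saturations of closed sets are closed. Thus $\varphi$ is a closed map with compact fibers, so it is proper and $G$ is locally compact Hausdorff.

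Finally, $(\varphi\times\varphi)\circ s_2$ is a proper surjection onto $G\times G$, and hence a quotient map. Its composite with multiplication is the continuous map $P\mapsto\varphi(P[0,2])$. So multiplication is continuous. Inversion is continuous because it is induced by $x\mapsto1-x$.
\end{proof}

At this stage $\varphi$ could be a space-filling curve in a group such as $\R\times SU(2)$. The degree of $s_n$ rules this out.

\begin{lemma}\label{lem:line}
The topological group $G$ is isomorphic to $\R$.
\end{lemma}

\begin{proof}
The group $G$ is connected, and it is noncompact because $\varphi$ is proper. Let $N$ be a compact normal subgroup such that $L=G/N$ is a Lie group. We will show that $\dim L\le1$, so that $L\cong\R$. This suffices. For any other such subgroup $N'$, the image of $N$ in $G/N'\cong\R$ is compact and hence trivial. By (T2), $N$ then lies in every neighborhood of the identity, so $N$ is trivial.

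Let $\gamma:(0,1)\to L$ be the surjection induced by $\varphi$, and put $m_n(x_1,\dots,x_n)=\gamma(x_1)\cdots\gamma(x_n)$. Lemma \ref{lem:group} gives
\begin{equation}\label{eq:factor}
m_n(s_n(P))=\gamma(P[0,n]).
\end{equation}

We first claim that for each $\xi$ in the Lie algebra, the path $u\mapsto\exp(u\xi)$, $0\le u\le1$, is a uniform limit of paths $m_n\circ p$, where $n$ varies and $p:[0,1]\to(0,1)^n$ is continuous. Fix a left-invariant Riemannian metric and $\varepsilon>0$. Cover $(0,1)$ by countably many compact intervals $J$ whose images $\gamma(J)$ have diameter less than $\varepsilon$. By Baire's theorem, some $\gamma(J)$ has an interior point $\gamma(a)$, with $a\in J$. For all large $k$ there is then $b\in J$ with $\gamma(b)=\gamma(a)\exp(\xi/k)$. The path
\[\rho(u)=\gamma(1-a)\,\gamma(a+u(b-a))\qquad(0\le u\le1)\]
runs from the identity to $\exp(\xi/k)$ and stays within $\varepsilon$ of the identity. Extend it by constants to all $u\in\R$. For $j/k\le u\le(j+1)/k$, where $0\le j<k$, we have
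\[\rho(ku)\rho(ku-1)\cdots\rho(ku-k+1)=\exp(j\xi/k)\,\rho(ku-j).\]
The left side has the required form, and the right side is within $\varepsilon+\|\xi\|/k$ of $\exp(u\xi)$. This proves the claim.

Now suppose that $\dim L\ge2$. Choose small independent vectors $\xi,\zeta$ so that $(u,v)\mapsto\exp(u\xi)\exp(v\zeta)$ embeds $[0,1]^2$ in $L$. By Tietze's theorem, its inverse extends to a continuous map $\pi:L\to\R^2$. Multiplying approximations for $\xi$ and $\zeta$, we obtain an $n$ and a continuous $p:[0,1]^2\to(0,1)^n$ such that $\pi\circ m_n\circ p$ is within $1/4$ of the identity map.

Let $c$ be the center of the square, and let $O=\{x:\pi(m_n(x))\ne c\}$. The restriction of $p$ to the boundary of the square is a loop in $O$, and its image under $\pi\circ m_n$ winds once around $c$. By Lemma \ref{lem:spine} and (T1), the map
\[\pi\circ m_n\circ s_n:s_n^{-1}(O)\to\R^2\setminus\{c\}\]
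is therefore nonzero on first homology. But by \eqref{eq:factor}, it factors through $\{z\in(0,1):\pi(\gamma(z))\ne c\}$. This is a disjoint union of intervals and has no first homology, a contradiction.
\end{proof}

\begin{theorem}\label{thm:shadow}
Suppose that a continuous update rule glues over the triangle. Then there is a proper continuous surjection $\ell:(0,1)\to\R$ with $\ell(1-x)=-\ell(x)$ and
\begin{equation}\label{eq:T}
T=\{(x,y,z):\ell(x)+\ell(y)=\ell(z)\}.
\end{equation}
Moreover, the rule has a Bayesian shadow $h$ satisfying
\begin{equation}\label{eq:h}
\log\frac{h(P)(b)}{h(P)(a)}=\ell(P[a,b])\qquad\text{for distinct }a,b\in\supp P.
\end{equation}
\end{theorem}

\begin{proof}
Lemmas \ref{lem:group} and \ref{lem:line} give $\ell$. Since it is proper, we may choose its sign so that $\ell(0+)=-\infty$. By \eqref{eq:T} and commutativity, the equations \eqref{eq:h} are consistent, and they define a unique credence $h(P)$ with the same support as $P$. The map $h$ commutes with permutations. We have $h(P*E)=h(P)|_E$ because $(P*E)[a,b]=P[a,b]$ for surviving worlds $a,b$.

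On the open subset of $\Delta(A)$ where $P(a)>0$, each $P[a,b]$ is a continuous function with values in $[0,1)$. The function $\exp\ell$ extends continuously to $[0,1)$ with value $0$ at $0$. So $h$ is continuous on each of these subsets, and they cover $\Delta(A)$.
\end{proof}

\begin{theorem}\label{thm:conjugate}
An update rule is conjugate to conditionalization if and only if it is continuous, creates no ties, and glues over the triangle.
\end{theorem}

\begin{proof}
An injective shadow $h$ transfers continuity and gluing from conditionalization to the rule. If $P[a,b]=1/2$, then $h(P)(a)=h(P)(b)$ by symmetry. The transposition of $a$ and $b$ then fixes $h(P)$, and hence fixes $P$. So the rule creates no ties.

Conversely, take $h$ from Theorem \ref{thm:shadow}. We show that it is injective on $\Delta^\circ(A)$ by induction on $|A|$. For $|A|=2$, suppose that $\ell(x)=\ell(x')$. Since $\ell(1/2)=0$, some $P$ realizes $(x,1/2,x')\in T$. The rule creates no ties, so $P(1)=P(2)$. By symmetry, $x=P[0,1]=P[0,2]=x'$.

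Now let $|A|\ge3$ and $h(P)=h(Q)$. Choose distinct $a,c\in A$ and a new world $a'$, and let $\tau$ exchange $a$ and $a'$. Let $H\in\Delta^\circ(A\cup\{a'\})$ satisfy $H|_A=h(P)$ and $H(a')=H(a)$. Since $h$ is surjective, there is a credence $R$ with $h(R)=H|_{(A\cup\{a'\})\setminus\{c\}}$.

The shadows of $P$, $\tau Q$ and $R$ are all conditionalizations of $H$, and the pairwise overlaps of their supports have $|A|-1$ elements. By the inductive hypothesis, these three credences are pairwise compatible. They share the worlds of $A\setminus\{a,c\}$, so they have an ur-prior $\widehat P$. We have $\ell(\widehat P[a,a'])=\ell(R[a,a'])=0$, so $\widehat P[a,a']=1/2$, and thus $\tau\widehat P=\widehat P$. Therefore
\[\tau P=\tau(\widehat P*A)=\widehat P*\tau A=\tau Q,\]
and $P=Q$.
\end{proof}

\subsection{There are no higher obstructions}

We return to rules that may create ties. Without injectivity of $h$, there could be obstructions to an ur-prior that the shadow does not see. We now exclude them.

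Suppose that $*$ is continuous and glues over every simplex. For a finite nonempty set $A$, define
\[M(A)=\{(P,t)\in\Delta^\circ(A)\times\R^A:\ t_b-t_a=\ell(P[a,b])\text{ for all }a\ne b\}.\]
Equivalently, $(P,t)\in M(A)$ when $h(P)$ is proportional to $\exp t$. The restriction maps $(P,t)\mapsto(P*E,t|_E)$ make the spaces $M_n=M([n])$ into a semi-simplicial set $M$ with continuous face maps. We will use two properties of these spaces:
\begin{itemize}
\item $M_n$ is homeomorphic to $\R^{n+1}$, since $(P,t)$ is freely determined by $P$ and $t_0$.
\item The projection $t:M_n\to\R^{n+1}$ is proper, since $s_n$ and $\ell$ are proper.
\end{itemize}

\begin{proposition}\label{prop:fill}
For every $k\ge1$, every semi-simplicial map from the boundary $\partial\Delta^k$ of the standard $k$-simplex to $M$ extends to $\Delta^k$.
\end{proposition}

\begin{proof}
For a finite semi-simplicial set $K$, the maps $K\to M$ form a closed subspace $\Hom(K,M)$ of a finite product of the spaces $M_j$. If $K\subseteq\Delta^k$ contains every vertex, then the restriction $M_k\to\Hom(K,M)$ is proper, because $t$ factors through it. For a projective space $S$, let $M^S$ be the semi-simplicial set whose $k$-simplices are the continuous maps $S\to M_k$. A map $K\to M^S$ is the same as a continuous map $S\to\Hom(K,M)$.

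\smallskip\noindent\emph{Step 1: each $M^S$ is Kan.} Horns of dimension one are filled continuously by using the uniform credence on two worlds. For $k\ge2$, a horn in $M$ with apex $a$ consists of pairwise compatible credences on the sets $[k]\setminus\{j\}$, $j\ne a$, together with a vector $t\in\R^{[k]}$. These credences share the world $a$, so they have an ur-prior $P$. Every edge $\{a,b\}$ lies in the horn, so $t_b-t_a=\ell(P[a,b])$ for all $b\ne a$. By \eqref{eq:h}, $(P,t)\in M_k$. Thus restriction from $M_k$ to the space of horns is a proper surjection, and (T4) shows that $M^S$ is Kan.

\smallskip\noindent\emph{Step 2: the induction.} The proposition holds for $k=1$ because $\ell$ is surjective, and for $k=2$ by \eqref{eq:T}. Assume it for all $k\le n$, where $n\ge2$. By (T4), the same extension property holds for each $M^S$. By (T3), $|M^S|$ is then $(n-1)$-connected. The Hurewicz theorem identifies homotopy classes of maps from the $n$-sphere to $|M^S|$ with elements of the integral homology group $H_n(M^S)$. It suffices to prove that $H_n(M)=0$, since (T3) then gives the case $k=n+1$.

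\smallskip\noindent\emph{Step 3: there is a compact Hausdorff abelian group $\Gamma$ with $H_n(M^S)\cong C(S,\Gamma)$, naturally in $S$.} Fix $w\in M_{n+1}$, which we also regard as a constant simplex of $M^S$. Let $Z\subseteq M_n$ be the set of simplices with the same faces as $d_0w$. It is a closed subset of a fiber of $t$, so it is compact. Each $z\in C(S,Z)$ gives a class
\[[z-d_0w]\in H_n(M^S).\]

Every class arises in this way. Indeed, it is represented by a continuous map $|\partial\Delta^{n+1}|\to|M^S|$ that agrees with $w$ outside the interior of the $0$th facet. By (T3) we may take this map to be semi-simplicial. Its $0$th facet is then some $z\in C(S,Z)$, and its fundamental cycle is $z-d_0w+\partial w$.

To see when two classes agree, let $L$ be the sphere formed by gluing two $n$-simplices along their boundaries. Let $K$ be the cone on $L$, formed by gluing two $(n+1)$-simplices along all facets but the $0$th. Elements $z,z'\in C(S,Z)$ define a map $L\to M^S$, and they give the same class exactly when this map is null-homotopic. By (T3) and connectedness, this happens exactly when it extends to a semi-simplicial map $K\to M^S$ sending the apex to the constant vertex $t=0$.

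Let $W$ be the space of maps $K\to M$ that send the apex to $t=0$ and both $n$-simplices of $L$ into $Z$. It is compact, since it is closed and all of its vertex values are fixed. Let $\mathcal R$ be its image in $Z\times Z$. We have shown that $z$ and $z'$ give the same class exactly when $(z,z'):S\to Z\times Z$ lifts to $W$. By (T4), this happens exactly when $(z,z')$ takes its values in $\mathcal R$.

Taking $S$ to be a point shows that the closed relation $\mathcal R$ is an equivalence relation. So $\Gamma=Z/\mathcal R$ is compact Hausdorff. By (T4), $C(S,Z)\to C(S,\Gamma)$ is surjective, and we obtain a natural bijection $H_n(M^S)\cong C(S,\Gamma)$. This makes $\Gamma=H_n(M)$ an abelian group, and by naturality the operations on $C(S,\Gamma)$ are pointwise. Choose a continuous surjection from a projective space $S$ to $\Gamma\times\Gamma$. It is a quotient map, and the difference of its two components is continuous. Hence subtraction on $\Gamma$ is continuous.

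\smallskip\noindent\emph{Step 4: $\Gamma$ is trivial.} Consider the complex of condensed abelian groups
\[\mathcal C:\qquad\cdots\to\Z[M_1]\to\Z[M_0]\to\Z\to0,\]
with $\Z$ in homological degree $-1$. It is the sheafification of the augmented chain complexes of the $M^S$. Sheafification is exact, so Steps 2 and 3 give $H_k(\mathcal C)=0$ for $k<n$ and $H_n(\mathcal C)=\Gamma$.

Each $M_k$ is a Euclidean space. By \eqref{eq:ext}, $R\Hom(\mathcal C,\Z)$ is therefore computed by the acyclic complex
\[\Z\xrightarrow{\ 1\ }\Z\xrightarrow{\ 0\ }\Z\xrightarrow{\ 1\ }\Z\xrightarrow{\ 0\ }\cdots.\]
So the spectral sequence with $E_2^{p,q}=\Ext^p(H_q(\mathcal C),\Z)$ converges to zero. Its terms vanish for $p<0$ and for $q<n$, so no nonzero differential enters or leaves position $(1,n)$. Hence
\[\Ext^1(\Gamma,\Z)=0.\]
By the exact sequence $0\to\Z\to\R\to\R/\Z\to0$, every continuous character $\Gamma\to\R/\Z$ now lifts to a continuous homomorphism $\Gamma\to\R$. The lift is zero because $\Gamma$ is compact. Since characters separate the points of a compact abelian group, $H_n(M)=\Gamma=0$.
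\end{proof}

\begin{theorem}\label{thm:main}
For a continuous update rule, the following are equivalent.
\begin{enumerate}
\item If the rule glues over a finite simplicial complex, then it glues over every homotopy equivalent one.
\item The rule glues over every simplex.
\item For every finite simplicial complex $\X$, the rule glues over $\X$ if and only if $H^1(\X,\R)=0$.
\end{enumerate}
When these hold, the rule has a Bayesian shadow $h$. Moreover, pairwise compatible credences $(P_i)$, with any overlap complex, have an ur-prior if and only if the credences $h(P_i)$ have a Bayesian ur-prior.
\end{theorem}

\begin{proof}
Cohomology is homotopy invariant, so (3) implies (1). Every rule glues over a single vertex, so (1) implies (2).

Assume (2), and take $h$ from Theorem \ref{thm:shadow}. If $P$ is an ur-prior for $(P_i)$, then $h(P)$ is a Bayesian ur-prior for $(h(P_i))$. Conversely, suppose that the $P_i$ are pairwise compatible and that $Q$ is a Bayesian ur-prior for their shadows. Put $A=\bigcup_iA_i$ and $t=\log Q\in\R^A$. We construct credences $R_B$, for $\emptyset\ne B\subseteq A$, such that
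\[(R_B,t|_B)\in M(B)\qquad\text{and}\qquad R_B*B'=R_{B'}\quad(\emptyset\ne B'\subseteq B).\]
If $B$ lies in some $A_i$, put $R_B=P_i*B$. This does not depend on $i$, by compatibility and commutativity, and it satisfies $h(R_B)=Q|_B$. Treat the remaining sets $B$ in order of increasing size. Each has at least two elements, and the data on its proper subsets form a map $\partial\Delta^{|B|-1}\to M$. Proposition \ref{prop:fill} supplies $R_B$. Then $R_A$ is an ur-prior, which proves the last assertion.

It remains to deduce (3). The rule is commutative, so credences with an ur-prior are pairwise compatible. If $H^1(\X,\R)=0$, the shadows of pairwise compatible credences are pairwise compatible for conditionalization and have the same overlap complex. They have a Bayesian ur-prior by Theorem \ref{thm:BMTT}, so the original credences have an ur-prior. If $H^1(\X,\R)\ne0$, the rule does not glue over $\X$, by Proposition \ref{prop:holes}.
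\end{proof}

\section{Directions for future work}\label{sec:future}

We have not determined whether the shadow in Theorem \ref{thm:main} must be injective. By Theorem \ref{thm:conjugate}, this is the question of whether a continuous rule that glues over every simplex can create ties. Such a rule would record more than its Bayesian shadow does, but for pairwise compatible agents the extra information would never obstruct an ur-prior.

A second problem is to classify continuous commutative rules without assuming that they glue. In Example \ref{ex:gap}, adjacent log-ratios are combined by taking their maximum, whereas conditionalization adds them. Other associative operations on $[0,\infty)$ are natural candidates, and Proposition \ref{prop:holes} applies to any continuous rules that they produce.

Finally, Definition \ref{def:rule} excludes rules that revive worlds of probability zero, such as that of Leitgeb and Pettigrew \cite{LP}. It also excludes rules that change beliefs in response to vacuous evidence, as in models of base-rate neglect \cite{Grether}. The support condition is what makes our fixed-point and degree arguments work, and we do not know whether the criterion remains rigid without it.

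\end{document}
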